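# Bias and Extrapolation in Linear Stochastic Approximation with Slowly Mixing Data: Exact Conditions at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asymptotic bias of Linear Stochastic Approximation (LSA) with a constant stepsize $\alpha$. Huo, Chen and Xie expanded this bias in powers of $\alpha$ when the data form a uniformly ergodic Markov chain. We determine how much mixing each order of the expansion requires. For stationary data, Markovian or not, with strong mixing coefficients $a(n)$, the expansion holds to order $m$ whenever $\sum_n n^{m-1}a(n)<\infty$. It applies to the stationary mean when the updates are nonexpansive or the data concentrate exponentially. In general the mean need not exist, and the expansion applies to the mean of the clipped output.

The condition is necessary for each individual Harris ergodic chain. If it fails, there is a two-dimensional instance on which Richardson-Romberg extrapolation with $m$ stepsizes does not achieve a bias of $O(\alpha^m)$. Our remainder bound is attained for every mixing rate. For Harris ergodic chains, the infinite series expansion holds for all instances exactly when the chain is geometrically ergodic.

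## 1 Introduction

Linear Stochastic Approximation (LSA) with a constant stepsize $\alpha>0$ is the recursion
$$\theta_{k+1}=\theta_k+\alpha\big(A(x_k)\theta_k+b(x_k)\big),\qquad k=0,1,\ldots \tag{1.1}$$
It uses stationary data $(x_k)$ to approximate the root $\theta^*$ of $\bar A\theta+\bar b=0$, where $\bar A=\mathbb EA(x_0)$ and $\bar b=\mathbb Eb(x_0)$. The standard examples are Temporal Difference (TD) learning and stochastic gradient descent (SGD) for least squares.

Huo, Chen and Xie [HCX22] analyzed (1.1) for a uniformly ergodic Markov chain. They proved that $\theta_k$ has a limit in distribution $\theta_\infty^{(\alpha)}$, and that
$$\mathbb E\theta_\infty^{(\alpha)}-\theta^*=\alpha B^{(1)}+\alpha^2B^{(2)}+\cdots. \tag{1.2}$$
Richardson-Romberg (RR) extrapolation with $m$ stepsizes therefore has bias $O(\alpha^m)$. They left open how far uniform ergodicity can be relaxed. The later expansions known to us still assume geometric ergodicity, which excludes chains with heavy-tailed return times and data that are not Markovian.

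We show that the answer is governed by the moments
$$M_m:=\sum_{n\ge1}n^{m-1}a(n)$$
of the strong mixing coefficients $a(n)$.

**Bias expansion.** If $M_m<\infty$, then (1.2) holds to order $m$ with an explicit remainder. No Markov property is used. For example, if $a(n)\asymp n^{-s}$ with $m<s<m+1$, the remainder is $O(\alpha^s)$, and this fractional power can occur.

**Existence of the mean.** Under slow mixing, $\theta_\infty^{(\alpha)}$ may have no finite moment, however small $\alpha$ is. Our general theorem therefore concerns $\mathbb Eg(\theta_\infty^{(\alpha)})$, where $g$ is, for instance, the projection onto a large ball. This clipping is applied only to the output, and the coefficients do not depend on $g$. It is unnecessary for least squares SGD, for geometrically ergodic chains, and in particular in the setting of [HCX22].

**Bias and mixing rate.** For any given Harris ergodic chain, the expansion of order $m$ holds for all instances *if and only if* $M_m<\infty$. The same condition characterizes the $O(\alpha^m)$ guarantee for RR extrapolation. The infinite series (1.2) holds for all instances if and only if the chain is geometrically ergodic.

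**Averaging and extrapolation.** When $M_m<\infty$, the clipped, averaged and extrapolated iterate has mean squared error $O(\alpha^{2m}+1/k+e^{-c\alpha k})$.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 outlines the arguments, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related Work

### 2.1 Bias with Constant Stepsizes

For i.i.d. data, bias expansions and RR extrapolation for SGD were developed in [DDB20]. The closest work to ours is [HCX22], whose Theorem 4.3 we extend.

Lauand, Kontoyiannis and Meyn [LKM25] obtain the first-order term under the drift condition (DV3), which implies geometric ergodicity. They allow nonlinear updates and unbounded coefficients, which we do not. Allmeier and Gast [AG24] obtain the first-order term for parameter-dependent Markov noise. Levin, Naumov and Samsonov [LNS25] prove high-order moment bounds for extrapolated LSA under uniform ergodicity. Steady-state Gaussian approximations for Markovian LSA appear in [ZX26].

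### 2.2 Weakly Dependent Data

Stationary solutions of random linear recursions with ergodic coefficients are classical [Bra86, BP92]. So is the block averaging argument for their stability [GL95]. Aguech, Moulines and Priouret [AMP00] introduced a perturbation expansion for the moments of tracking errors, and we use their decomposition. Error bounds under long-range dependent additive noise are given in [CYOB26]. We know of no earlier result that identifies the mixing condition needed for a given order of the bias expansion.

### 2.3 Tools

Boolean cumulants, also called centered moments, are a standard tool for mixing sequences and Markov chains [SS91]. Our closed equation for the mean is a discrete version of the projection method of Terwiel [Ter74]. Lemma A.1 is a known moment inequality (see [Rio17, Chapter 2]), which we reprove in the form we need.

The converse uses the splitting technique of [Num84]. The link between mixing rates and moments of regeneration times goes back to Bolthausen [Bol80, Bol82]. Our contribution there is to recover these moments from the extrapolated bias.

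## 3 Set-up and Assumptions

### 3.1 Problem Set-up

The data $(x_k)_{k\in\mathbb Z}$ take values in a standard Borel space $\mathcal X$ and have marginal law $\pi$. The initial point $\theta_0\in\mathbb R^d$ is deterministic. For $n\ge1$, let
$$a(n)=\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(x_k,k\le0),\ F\in\sigma(x_k,k\ge n)\big\}.$$

A Markov chain with kernel $P$ is *Harris ergodic* if $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$. It is *geometrically ergodic* if, in addition, this distance is at most $C(x)r_0^n$ for some $r_0<1$ and $\pi$-almost every $x$. Write $\Pi=1\otimes\pi$. We use three known facts.

* **(F1)** [MT09, Theorem 5.2.2]. For a Harris ergodic chain there are $\ell\ge1$, $\delta>0$, a probability $\nu$ and a set $S$ with $\pi(S)>0$ such that $P^\ell(x,\cdot)\ge\delta\nu$ for $x\in S$.
* **(F2)** [RR97, Proposition 2.1]. For a geometrically ergodic chain there are $r_0<1$ and $V\ge1$ with $\pi(V^2)<\infty$ such that $|P^nf-\pi(f)|\le Cr_0^nV$ almost everywhere whenever $|f|\le V$. In particular, $a(n)$ decays exponentially.
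* **(F3)** [DG15, Theorem 2]. For a stationary geometrically ergodic chain, suppose that $K(x_1,\ldots,x_n)$ changes by at most $L_i$ when its $i$-th argument changes. Then $\mathbb P(|K-\mathbb EK|>t)\le2\exp(-ct^2/\sum_i L_i^2)$, where $c>0$ depends only on the chain.

### 3.2 Assumptions

The following two assumptions hold throughout.

**Assumption 1.** The sequence $(x_k)$ is stationary and ergodic.

**Assumption 2.** The functions $A$ and $b$ are bounded and measurable, and $\bar A$ is Hurwitz. We call such a pair $(A,b)$ an *instance*.

**Definition 3.1.**

1. A *clipping map* is a bounded Lipschitz map $g:\mathbb R^d\to\mathbb R^d$ that equals the identity near $\theta^*$.
2. An instance is *nonexpansive* if, for some norm on $\mathbb R^d$, the matrix $I+\alpha A(x)$ has operator norm at most $1$ for all $x$ and all small $\alpha$.
3. The data are *concentrated* if, for every $\tau\ge1$, $\delta>0$ and bounded measurable $f:\mathcal X^\tau\to\mathbb R$, the probability that $\sum_{t=1}^n\big(f(x_t,\ldots,x_{t+\tau-1})-\mathbb Ef\big)\ge\delta n$ decays exponentially in $n$.

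Geometrically ergodic chains are concentrated by (F3). So are $\phi$-mixing sequences, at any rate. To see this, split the sum into arithmetic progressions so sparse that each term has conditional mean at most $\delta/2$ given its predecessors, and apply the Azuma-Hoeffding inequality.

### 3.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $C,c$ may change between lines. They may depend on the law of the data, the instance, $\theta_0$, $g$, and any fixed orders or stepsize ratios, but not on $\alpha$ or on time indices. The same applies to $O(\cdot)$ and to the threshold implicit in "small $\alpha$".

Let $\mathsf QX=X-\mathbb EX$, and set
$$A_k=A(x_k),\qquad Z_k=A_k-\bar A,\qquad \varepsilon_k=A_k\theta^*+b(x_k),\qquad G=I+\alpha\bar A .$$
Both $Z_k$ and $\varepsilon_k$ are bounded and centered.

## 4 Main Results

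### 4.1 Convergence to Limit Distribution

We first record the convergence properties that we need. Part 1 is classical in substance.

**Theorem 4.1.** The following hold for small $\alpha$.

1. The recursion (1.1) has a unique solution $(\theta_k^\circ)_{k\in\mathbb Z}$ that is jointly stationary with the data, and $\theta_k-\theta_k^\circ\to0$ in probability. We write $\theta_\infty^{(\alpha)}=\theta_0^\circ$.
2. If $M_1<\infty$, then $\limsup_k k^{-1}\log\|\theta_k-\theta_k^\circ\|\le-c\alpha$ almost surely, and $\mathbb E\min\{1,\|\theta_\infty^{(\alpha)}-\theta^*\|^2\}\le C\alpha$.
3. If the data are concentrated and $q\in[1,\infty)$ is fixed, then $\|\theta_k-\theta_k^\circ\|_q\le Ce^{-c\alpha k}$. If also $M_1<\infty$, then $\mathbb E\|\theta_\infty^{(\alpha)}-\theta^*\|^2\le C\alpha$.

Part 3 implies geometric convergence in the Wasserstein distance of order $q$.

### 4.2 Expansion and Characterization of Bias

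For a vector $\mathbf n=(n_1,\ldots,n_j)$ of positive integers, put $t_i=n_1+\cdots+n_i$. For matrices $U_1,\ldots,U_j$ and a process $u$, let
$$\kappa_{\mathbf n}(U_1,\ldots,U_j;u)=\mathbb E\Big[Z_0U_1\mathsf Q\big(Z_{-t_1}U_2\mathsf Q(\cdots Z_{-t_{j-1}}U_j\mathsf Qu_{-t_j})\big)\Big].$$
Define
$$\Lambda_i(u)=\sum_{j=1}^i\ \sum_{\substack{l_1,\ldots,l_j\ge0\\ l_1+\cdots+l_j=i-j}}\ \sum_{\mathbf n}\ \prod_{v=1}^j\binom{n_v-1}{l_v}\ \kappa_{\mathbf n}(\bar A^{l_1},\ldots,\bar A^{l_j};u),$$
$$B^{(i)}=-\bar A^{-1}\Big(\Lambda_i(\varepsilon)+\sum_{l=1}^{i-1}\Lambda_l(Z)B^{(i-l)}\Big). \tag{4.1}$$
In particular, $B^{(1)}=-\bar A^{-1}\sum_{n\ge1}\mathbb E[Z_n\varepsilon_0]$. The remainder is measured by
$$R_m(\alpha)=\alpha^{m+1}+\alpha^m\sum_{n\ge1}n^{m-1}\min\{1,\alpha n\}\,a(n).$$

**Theorem 4.2.** Let $m\ge1$ and suppose that $M_m<\infty$. For $i\le m$, the sums defining $B^{(i)}$ converge absolutely and $\|B^{(i)}\|\le C_iM_i$. Here $C_i$ depends only on $i$, $d$, $\sup\|A\|$, $\sup\|b\|$ and $\|\bar A^{-1}\|$. Moreover, the following hold for small $\alpha$.

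1. For every clipping map $g$,
$$\Big\|\mathbb Eg(\theta_\infty^{(\alpha)})-\theta^*-\sum_{i=1}^m\alpha^iB^{(i)}\Big\|\le CR_m(\alpha). \tag{4.2}$$
2. If the instance is nonexpansive or the data are concentrated, then $\theta_\infty^{(\alpha)}$ is integrable, and (4.2) holds with $\mathbb E\theta_\infty^{(\alpha)}$ in place of $\mathbb Eg(\theta_\infty^{(\alpha)})$.
3. If the data form a geometrically ergodic chain, then $\mathbb E\theta_\infty^{(\alpha)}-\theta^*=\sum_{i\ge1}\alpha^iB^{(i)}$, and the series converges absolutely.

By dominated convergence, $R_m(\alpha)=o(\alpha^m)$. If $M_{m+1}<\infty$, then $R_m(\alpha)=O(\alpha^{m+1})$. For $a(n)\asymp n^{-s}$,
$$R_m(\alpha)\asymp\begin{cases}\alpha^s,&m<s<m+1,\\ \alpha^{m+1}\log(1/\alpha),&s=m+1,\\ \alpha^{m+1},&s>m+1.\end{cases}$$

Uniformly ergodic chains are geometrically ergodic, so Parts 2 and 3 recover both expansions of [HCX22, Theorem 4.3] for small $\alpha$. The coefficients agree by uniqueness of asymptotic expansions. Unlike [HCX22], we do not give an explicit range of stepsizes.

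#### 4.2.1 Bias and Mixing Rate

Fix ratios $0<\rho_1<\cdots<\rho_m$. The RR weights $h_1,\ldots,h_m$ are determined by $\sum_ih_i=1$ and $\sum_ih_i\rho_i^t=0$ for $1\le t<m$.

**Theorem 4.3.** Let the data be a stationary Harris ergodic chain.

1. For each $m\ge1$ and each choice of ratios, the following are equivalent. In (c) and (d), existence of the mean is part of the assertion.

   (a) $M_m<\infty$.

   (b) For every instance and clipping map, $\mathbb Eg(\theta_\infty^{(\alpha)})-\theta^*=\sum_{i=1}^m\alpha^iv_i+o(\alpha^m)$ for some vectors $v_i$.

   (c) For every nonexpansive instance, $\mathbb E\theta_\infty^{(\alpha)}-\theta^*$ has such an expansion.

   (d) For every nonexpansive instance, $\sum_ih_i\mathbb E\theta_\infty^{(\rho_i\alpha)}-\theta^*=O(\alpha^m)$.

2. The bias of every instance is a convergent power series for small $\alpha$ if and only if the chain is geometrically ergodic.

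All the necessity statements are witnessed by one two-dimensional instance, which depends only on the chain. Its stationary solution is bounded, so the failure is unrelated to integrability. When $M_m=\infty$, the norm of its extrapolated bias divided by $\alpha^m$ tends to infinity.

The next result shows that the remainder in (4.2) cannot be improved and that clipping cannot be dropped.

**Theorem 4.4.**

1. Let $a_*(n)\in(0,1]$ be nonincreasing with $\sum_nn^{m-1}a_*(n)<\infty$, and define $R_m^*$ as $R_m$ with $a_*$ in place of $a$. There are a countable-state chain with $a(n)\le a_*(n)$ for all $n$ and a nonexpansive instance such that, for small $\alpha$,
$$\Big\|\mathbb E\theta_\infty^{(\alpha)}-\theta^*-\sum_{i=1}^m\alpha^iB^{(i)}\Big\|\ge cR_m^*(\alpha).$$
2. There are a chain with $a(n)\le e^{-\sqrt n}$ and a scalar instance such that, for all small $\alpha$, $\mathbb E|\theta_\infty^{(\alpha)}|^q=\infty$ for every $q>0$.

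In Part 2, the clipped mean nevertheless has an expansion of every order.

### 4.3 Averaging and Extrapolation

Run all stepsizes on the same data, and set
$$\bar\theta_k^{(\alpha)}=\frac1k\sum_{t=k}^{2k-1}g(\theta_t^{(\alpha)}),\qquad\widetilde\theta_k=\sum_{i=1}^mh_i\,\bar\theta_k^{(\rho_i\alpha)}.$$

**Corollary 4.5.** If $M_m<\infty$, then for small $\alpha$ and all $k\ge1$,
$$\mathbb E\|\widetilde\theta_k-\theta^*\|^2\le C\big(\alpha^{2m}+k^{-1}+e^{-c\alpha k}\big).$$
With $m+1$ stepsizes, $\alpha^{2m}$ may be replaced by $R_m(\alpha)^2$.

Thus a stepsize as large as $k^{-1/(2m)}$ gives mean squared error $O(1/k)$.

### 4.4 Implications for TD Learning and SGD

Least squares SGD has $A(x)=-\psi(x)\psi(x)^\top$. With bounded data and a nonsingular design, this instance is nonexpansive in the Euclidean norm. Theorem 4.2 therefore expands its unclipped mean under polynomial mixing.

TD(0) with discount factor $\gamma<1$ has $x_k=(s_k,s_{k+1})$ and $A(x_k)=\psi(s_k)(\gamma\psi(s_{k+1})-\psi(s_k))^\top$. Suppose that rewards and features are bounded and that the features are linearly independent in $L^2$. Stationarity and the Cauchy-Schwarz inequality make $\bar A$ negative definite, so (4.2) applies. Under state aggregation, $\psi(s)$ is a coordinate vector and $I+\alpha A(x)$ is substochastic for $\alpha\le1$. The instance is then nonexpansive in the maximum norm, and no clipping is needed.

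## 5 Proof Outline

### 5.1 A Pilot Result

Let $\Phi_{l,k}=(I+\alpha A_{k-1})\cdots(I+\alpha A_l)$ and $\Phi_n=\Phi_{-n,0}$, with $\Phi_0=I$. Moments of these products may grow exponentially. We control the products through a random time instead.

**Proposition 5.1.** There is an almost surely finite random integer $N\ge0$, not depending on $\alpha$, such that for small $\alpha$,
$$\|\Phi_n\|\le Ce^{-c\alpha n}\quad(n>N),\qquad\|\Phi_n\|\le Ce^{C\alpha N-c\alpha n}\quad(n\ge0). \tag{5.1}$$
If $M_m<\infty$, then $\mathbb EN<\infty$ and
$$\mathbb P(N\ge1/\alpha)\le\mathbb E[\alpha N;\,N\ge1/\alpha]\le CR_m(\alpha). \tag{5.2}$$
If the data are concentrated, then $\mathbb P(N\ge n)\le Ce^{-cn}$.

### 5.2 Proof Outline of Theorem 4.2

We truncate the perturbation expansion of [AMP00] to obtain a bounded surrogate for $\theta_k^\circ-\theta^*$. The truncation error must be bounded in $L^1$. An $L^2$ bound would lose half of the exponent, because rare stretches of atypical data can make the error of order one. A summation-by-parts identity gives the $L^1$ bound $O(R_m)$.

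The mean of the surrogate solves a linear equation whose coefficients are sums of Boolean cumulants. Each cumulant is bounded by the mixing coefficient at its largest time gap. Expanding these sums to order $m$ requires only $M_m<\infty$.

### 5.3 Proof Outline of Theorem 4.3

For a triangular instance, the bias is a generating function of covariances. With the right choice of functions, it equals $1/\eta(1-\alpha)$ up to an analytic factor and an analytic summand, where $\eta$ is a power series with nonnegative coefficients.

The extrapolated bias is a divided difference of the bias. Positivity rules out cancellation, so an $O(\alpha^m)$ bound forces the coefficients of $\eta$ to have a finite $m$-th moment. Wiener's lemma turns this into $M_m<\infty$.

## 6 Conclusion

Each further term of the bias expansion requires one further moment of the strong mixing coefficients, and for Harris ergodic chains this requirement is exact. Our results assume bounded coefficients and do not track the dimension or the conditioning of $\bar A$. The corresponding thresholds for unbounded coefficients and for nonlinear updates are natural next questions.

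## References

[AG24] S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285.

[AMP00] R. Aguech, E. Moulines and P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.* 39, 2000.

[Bol80] E. Bolthausen. The Berry-Esseen theorem for functionals of discrete Markov chains. *Z. Wahrsch. Verw. Gebiete* 54, 1980.

[Bol82] E. Bolthausen. The Berry-Esseen theorem for strongly mixing Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 60, 1982.

[BP92] P. Bougerol and N. Picard. Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1992.

[Bra86] A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.* 18, 1986.

[CYOB26] S. Chandak, A. Yadav, A. Ozgur and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648.

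[DDB20] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[DG15] J. Dedecker and S. Gouëzel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* 20, 2015. Numbering as in arXiv:1412.1794.

[GL95] L. Guo and L. Ljung. Exponential stability of general tracking algorithms. *IEEE Trans. Automat. Control* 40, 1995.

[GRS64] I. Gelfand, D. Raikov and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.

[HCX22] D. Huo, Y. Chen and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.

[LKM25] C. K. Lauand, I. Kontoyiannis and S. Meyn. The case for and against fixed step-size: stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944, version of 2025.

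[LNS25] I. Levin, A. Naumov and S. Samsonov. High-order error bounds for Markovian LSA with Richardson-Romberg extrapolation. arXiv:2508.05570.

[MT09] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press, 2009.

[Num84] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, 1984.

[Rio17] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[RR97] G. Roberts and J. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 1997.

[SS91] L. Saulis and V. Statulevičius. *Limit Theorems for Large Deviations*. Kluwer, 1991.

[Ter74] R. H. Terwiel. Projection operator method applied to stochastic linear differential equations. *Physica* 74, 1974.

[ZX26] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

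## Appendix A: Proofs

We abbreviate $R_m=R_m(\alpha)$. Since $\min\{1,y\}^{2m}\le y^{m-1}\min\{1,y\}$ for $y>0$,
$$\alpha^{m+1}+\alpha\sum_{r\ge1}a(r)\min\{1,\alpha r\}^{2m}\le R_m. \tag{A.1}$$

### A.1 Boolean Cumulants and a Moment Inequality

For bounded real random variables, set
$$\langle X_0,\ldots,X_j\rangle=\mathbb E[X_0\mathsf Q(X_1\mathsf Q(\cdots\mathsf QX_j))],\qquad\langle X_0\rangle=\mathbb EX_0.$$
The operator $\mathsf Q$ is self-adjoint on $L^2$. Hence, for each $1\le i\le j$,
$$\langle X_0,\ldots,X_j\rangle=\operatorname{Cov}\big(X_{i-1}\mathsf Q(X_{i-2}\cdots\mathsf QX_0),\ X_i\mathsf Q(X_{i+1}\cdots\mathsf QX_j)\big).$$
Ibragimov's inequality states that $|\operatorname{Cov}(X,X')|\le4a(r)\|X\|_\infty\|X'\|_\infty$ when $X$ and $X'$ depend on data on opposite sides of a time gap $r$. If such a gap separates $X_0,\ldots,X_{i-1}$ from $X_i,\ldots,X_j$, then
$$|\langle X_0,\ldots,X_j\rangle|\le2^{j+1}a(r)\prod_v\|X_v\|_\infty. \tag{A.2}$$

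**Lemma A.1.** Suppose that $M_1<\infty$. Let $\xi_t=f(x_t,\ldots,x_{t+\tau-1})$ be real, bounded and centered, and let $p\ge2$ be even. Then
$$\mathbb E\Big(\sum_{t=1}^n\xi_t\Big)^p\le C\Big(n^{p/2}+n\sum_{r=1}^nr^{p-2}a(r)\Big).$$

*Proof.* Put $\tilde a(r)=1$ for $r<\tau$ and $\tilde a(r)=a(r-\tau+1)$ otherwise. Let $D_q=n\sum_{r=0}^{n-1}(r+1)^{q-2}\tilde a(r)$.

For $t_1\le\cdots\le t_p$, insert the identity $\mathbb E+\mathsf Q$ between consecutive factors of $\mathbb E[\xi_{t_1}\cdots\xi_{t_p}]$. This writes the moment as a sum, over partitions into consecutive blocks, of products of Boolean cumulants. Singleton blocks vanish.

At most $qn(r+1)^{q-2}$ ordered $q$-tuples have largest gap $r$. By (A.2), the $p$-th moment is therefore at most $C\sum\prod_iD_{q_i}$, where the sum is over compositions of $p$ into parts $q_i\ge2$.

For $2<q<p$, Hölder's inequality gives
$$D_q\le D_2^{(p-q)/(p-2)}D_p^{(q-2)/(p-2)}.$$
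Thus $D_q\le\max\{D_2^{p/2},D_p\}^{q/p}$ for $2\le q\le p$, and every product is at most $\max\{D_2^{p/2},D_p\}$. Finally, $D_2\le Cn$ and $D_p\le Cn\big(1+\sum_{r\le n}r^{p-2}a(r)\big)$. ∎

### A.2 Proof of Proposition 5.1

Let $\Gamma\succ0$ solve $\bar A^\top\Gamma+\Gamma\bar A=-I$. Write $|\cdot|$ for the norm $(v^\top\Gamma v)^{1/2}$ and its operator norm. There is $\lambda>0$ such that $|I+t\bar A|\le1-4\lambda t$ for small $t\ge0$. In particular,
$$\|G^n\|\le Ce^{-c\alpha n}. \tag{A.3}$$

Let $\zeta_i=|\tau^{-1}\sum_{t=i}^{i+\tau-1}Z_{-t}|$. By the ergodic theorem, we can fix $\tau$ so that $\mathbb E\zeta_1\le\lambda$. Then
$$N:=\sup\Big\{n\ge0:\ \sum_{i=1}^n\zeta_i\ge2\lambda n\Big\}$$
is almost surely finite.

The product of the $\tau$ factors with indices $-i,\ldots,-i-\tau+1$ equals $I+\alpha\tau\bar A+\alpha\sum_{t=i}^{i+\tau-1}Z_{-t}+O(\alpha^2)$. For small $\alpha$, its norm $|\cdot|$ is at most $\exp(\alpha\tau(\zeta_i-3\lambda))$.

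If $n>N$, then the sum of $\zeta_i$ over $i\le n$ in some residue class modulo $\tau$ is at most $2\lambda n/\tau$. The complete blocks starting in this class cover all but fewer than $2\tau$ factors of $\Phi_n$. Hence $|\Phi_n|\le Ce^{-\lambda\alpha n}$. For $n\le N$, use $\|\Phi_n\|\le e^{C\alpha n}$. This proves (5.1).

Now let $S_l=\sum_{i\le l}(\zeta_i-\mathbb E\zeta_1)$. Its increments are bounded and $S_N\ge\lambda N$. So there is a constant $\delta\in(0,1]$ such that $S_l\ge\lambda l/4$ for all integers $l\in[N,(1+\delta)N]$. There are at least $\delta N$ such integers. Consequently,
$$\mathbb E[N;\,N\ge n]\le\delta^{-1}\sum_{l\ge n}\mathbb P(S_l\ge\lambda l/4).$$
For concentrated data, the right side decays exponentially. If $M_m<\infty$, Markov's inequality and Lemma A.1 with $p=2m+2$ bound it by
$$C\sum_{l\ge n}\Big(l^{-m-1}+l^{-2m-1}\sum_{r\le l}r^{2m}a(r)\Big)\le C\Big(n^{-m}+\sum_{r\ge1}a(r)\min\{1,r/n\}^{2m}\Big).$$
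Taking $n=1$ gives $\mathbb EN<\infty$. Taking $n=\lceil1/\alpha\rceil$ and using (A.1) gives (5.2). ∎

### A.3 The Stationary Error and a Bounded Surrogate

Call a vector or matrix process $u$ *causal* if $u_k=f(x_k,x_{k-1},\ldots)$ for a fixed measurable $f$. We write $\mathbb Eu$ and $\|u\|_q$ for the mean and norm of $u_0$. Products of processes are taken at equal times.

By (5.1), the series $\Delta_0=\alpha\sum_{n\ge0}\Phi_n\varepsilon_{-n-1}$ converges. Its shifts form a causal process $\Delta$, and $\theta_k^\circ=\theta^*+\Delta_k$ solves (1.1). Moreover,
$$\|\Delta_0\|\le Ce^{C\alpha N}\ \text{ in general},\qquad\|\Delta_0\|\le C(1+\alpha N)\ \text{ for nonexpansive instances}. \tag{A.4}$$
The second bound uses $\|\Phi_n\|\le C$ for $n\le N$.

For integrable causal $u$, define
$$(\mathcal Gu)_k=\alpha\sum_{n\ge1}G^{n-1}u_{k-n}.$$
This is the unique integrable causal solution of $y_{k+1}=Gy_k+\alpha u_k$. By (A.3),
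$$\|\mathcal Gu\|_q\le C\|u\|_q\quad(1\le q\le\infty),\qquad\mathbb E\mathcal Gu=-\bar A^{-1}\mathbb Eu. \tag{A.5}$$

**Lemma A.2.** Suppose that $M_m<\infty$, and let $p=2m+2$. There are causal processes $Y$ and $e$ such that $Y=\mathcal G(ZY+\varepsilon-e)$ and
$$\|Y\|_\infty+\|e\|_\infty\le C,\qquad\|Y\|_2^2\le C\alpha,\qquad\|Y\|_p^p+\|e\|_1\le CR_m,$$
$$\mathbb E\big[\|\Delta_0-Y_0\|;\,N<1/\alpha\big]\le CR_m. \tag{A.6}$$

*Proof.* Let $u\in\{Z,\varepsilon\}$ and $S_n=u_{-1}+\cdots+u_{-n}$. Abel summation gives $(\mathcal Gu)_0=-\alpha^2\bar A\sum_{n\ge1}G^{n-1}S_n$. For $q\in\{2,p\}$, Jensen's inequality and Lemma A.1, applied entrywise, yield
$$\|\mathcal Gu\|_q^q\le C\alpha^{q+1}\sum_ne^{-c\alpha n}\mathbb E\|S_n\|^q\le C\alpha^{q/2}+C\alpha\sum_ra(r)(\alpha r)^{q-2}e^{-c\alpha r/2}.$$
Here we used $\sum_{n\ge r}ne^{-c\alpha n}\le C\alpha^{-2}e^{-c\alpha r/2}$. By (A.1),
$$\|\mathcal Gu\|_2^2\le C\alpha,\qquad\|\mathcal Gu\|_p^p\le CR_m. \tag{A.7}$$

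Following [AMP00], let $J^{(1)}=\mathcal G\varepsilon$ and $J^{(i+1)}=\mathcal G(ZJ^{(i)})$. Put
$$Y=\sum_{i=1}^{2p+1}J^{(i)},\qquad e=ZJ^{(2p+1)}.$$
The equation for $Y$ is immediate. The bounds on $Y$ and on $\|e\|_\infty$ follow from (A.5) and (A.7).

To bound $\|e\|_1$, let $W=\mathcal GZ$ and $W_k^+=W_{k+1}$. Both are causal. For bounded causal $u$, put $y=\mathcal Gu$ and $v=\mathcal G(Zy)-Wy$. Since $GW_k+\alpha Z_k=W_{k+1}$,
$$v_{k+1}=Gv_k-W_{k+1}(y_{k+1}-y_k)=Gv_k-\alpha W_{k+1}(\bar Ay_k+u_k).$$
We obtain the summation-by-parts identity
$$\mathcal G(Zy)=Wy-\mathcal G\big(W^+(\bar Ay+u)\big).$$
Take $u=ZJ^{(i)}$, so that the left side is $J^{(i+2)}$. Hölder's inequality and (A.5) give
$$\|J^{(i+2)}\|_q\le C\|W\|_p\|J^{(i)}\|_{q'}\qquad\text{whenever }\ \frac1q=\frac1p+\frac1{q'}\le1.$$
Start from $\|J^{(1)}\|_\infty\le C$ and apply this $p$ times. By (A.7), we get $\|J^{(2p+1)}\|_1\le C\|W\|_p^p\le CR_m$.

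Finally, $Y_{k+1}=(I+\alpha A_k)Y_k+\alpha(\varepsilon_k-e_k)$. Since $Y$ is bounded and $\Phi_n\to0$,
$$\Delta_0-Y_0=\alpha\sum_{n\ge0}\Phi_ne_{-n-1}.$$
On $\{N<1/\alpha\}$, we have $\|\Phi_n\|\le Ce^{-c\alpha n}$ for every $n$. The left side of (A.6) is therefore at most $C\|e\|_1$. ∎

### A.4 Proof of Theorem 4.1

Let $N_k$ be the shift of $N$ to time $k$. By (5.1) and (A.4),
$$\|\theta_k-\theta_k^\circ\|=\|\Phi_{0,k}(\theta_0-\theta_0^\circ)\|\le Ce^{C\alpha(N_k+N_0)-c\alpha k}. \tag{A.8}$$
This tends to zero in probability. Any other stationary solution $\theta'$ satisfies $\theta'_0-\theta_0^\circ=\Phi_n(\theta'_{-n}-\theta^\circ_{-n})$, which also tends to zero in probability. Part 1 follows.

If $M_1<\infty$, then $\mathbb EN<\infty$, so $N_k/k\to0$ almost surely by the Borel-Cantelli lemma. With (A.8), this gives the almost sure rate. Also,
$$\min\{1,\|\Delta_0\|^2\}\le2\|Y_0\|^2+2\min\{1,\|\Delta_0-Y_0\|\}.$$
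Lemma A.2 and (5.2), with $m=1$, bound the expectation by $C(\alpha+R_1)\le C\alpha$. This proves Part 2.

For concentrated data, $N$ has an exponential tail. For small $\alpha$, (A.8) and the Cauchy-Schwarz inequality give the $L^q$ bound, and (A.4) gives
$$\mathbb E\big[1+\|\Delta_0\|^2;\,N\ge1/\alpha\big]\le Ce^{-c/\alpha}. \tag{A.9}$$
On $\{N<1/\alpha\}$ we have $\|\Delta_0\|\le C$, so the last claim follows from Part 2. ∎

### A.5 Proof of Theorem 4.2

#### Step 1: Expanding the Cumulant Sums

Define $\mathcal Tu=Z\,\mathcal G(\mathsf Qu)$. By (A.5), $\|\mathcal Tu\|_1\le C\|u\|_1$. Expanding each $\mathcal G$ gives
$$\mathbb E\mathcal T^ju=\alpha^j\sum_{\mathbf n}\kappa_{\mathbf n}(G^{n_1-1},\ldots,G^{n_j-1};u). \tag{A.10}$$
Write $r=\max_vn_v$. For bounded causal $u$, applying (A.2) entrywise at the largest gap yields
$$\|\kappa_{\mathbf n}(U_1,\ldots,U_j;u)\|\le Ca(r)\|u\|_\infty\prod_v\|U_v\|, \tag{A.11}$$
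where $C$ depends only on $j$, $d$ and $\sup\|A\|$. At most $jr^{j-1}$ vectors $\mathbf n$ have maximum $r$. Together with (A.3), this shows that
$$\|\mathbb E\mathcal T^{m+1}u\|\le C\|u\|_\infty\,\alpha^{m+1}\sum_rr^ma(r)e^{-c\alpha r}\le C\|u\|_\infty R_m. \tag{A.12}$$

Now let $u\in\{Z,\varepsilon\}$. The same count shows that $\Lambda_i(u)$ converges absolutely for $i\le m$, with $\|\Lambda_i(u)\|\le CM_i$. Let $T$ be a nonnegative integer random variable with $\mathbb P(T\ge n)=a(n)$ for $n\ge1$. Then $\mathbb ET^i/i\le M_i\le\mathbb ET^i$, so $M_lM_{i-l}\le iM_i$. Induction in (4.1) gives $\|B^{(i)}\|\le C_iM_i$.

For $j\le m$, each $\kappa_{\mathbf n}$ in (A.10) is a polynomial in $\alpha$. By (A.3), (A.11) and the product rule, its $l$-th derivative is at most $Cr^la(r)$ on a fixed interval $[0,\alpha_0]$. Apply Taylor's theorem at two consecutive orders. The remainder after degree $m-j$ is then at most
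$$Ca(r)(\alpha r)^{m-j}\min\{1,\alpha r\}.$$
Multiplying by $\alpha^j$ and summing over $\mathbf n$ gives $O(R_m)$. The Taylor coefficients are read from $G^{n-1}=\sum_l\binom{n-1}l\alpha^l\bar A^l$. Therefore
$$\sum_{j=1}^m\mathbb E\mathcal T^ju=\sum_{i=1}^m\alpha^i\Lambda_i(u)+O(R_m). \tag{A.13}$$

#### Step 2: A Closed Equation for the Mean

Take $Y$ and $e$ from Lemma A.2. Put $\mu=\mathbb EY$ and $u=ZY+\varepsilon-e$. Then $\|\mu\|+\|u\|_\infty\le C$, $\mathbb Eu=-\bar A\mu$, and $Y-\mu=\mathcal G\mathsf Qu$. Hence $u=\mathcal Tu+Z\mu+\varepsilon-e$. Iterating this relation gives
$$u=\mathcal T^{m+1}u+\sum_{j=0}^m\mathcal T^j(Z\mu+\varepsilon-e). \tag{A.14}$$
Take expectations. The first term is $O(R_m)$ by (A.12). The terms containing $e$ are $O(R_m)$ because $\|e\|_1\le CR_m$. Since $Z$ and $\varepsilon$ are centered, (A.13) yields
$$\Big(\bar A+\sum_{i=1}^m\alpha^i\Lambda_i(Z)\Big)\mu+\sum_{i=1}^m\alpha^i\Lambda_i(\varepsilon)=O(R_m).$$
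By (4.1), the polynomial $\sum_{i\le m}\alpha^iB^{(i)}$ satisfies the same equation with error $O(\alpha^{m+1})$. The matrix in parentheses has a bounded inverse for small $\alpha$. Thus
$$\mu=\sum_{i=1}^m\alpha^iB^{(i)}+O(R_m). \tag{A.15}$$

#### Step 3: Removing the Surrogate

Let $\tilde g(y)=g(\theta^*+y)-\theta^*$. This map is bounded and Lipschitz, so (A.6) and (5.2) give $\mathbb E\|\tilde g(\Delta_0)-\tilde g(Y_0)\|\le CR_m$. It is the identity near $0$, so $\|\tilde g(Y_0)-Y_0\|\le C\|Y_0\|^{2m+2}$, which has expectation $O(R_m)$. With (A.15), this proves Part 1.

For Part 2, it suffices by (A.6) and (A.15) to show that $\mathbb E[1+\|\Delta_0\|;\,N\ge1/\alpha]\le CR_m$. For nonexpansive instances, this follows from (A.4) and (5.2). For concentrated data, it follows from (A.9).

#### Step 4: The Infinite Series

Suppose that the chain is geometrically ergodic. Let $X_i=f_i(x_{-t_i})$ for $0\le i<j$, where $t_0=0$ and each $f_i$ is bounded. Let $X_j\in L^2$ depend on the data up to time $-t_j$. Self-adjointness of $\mathsf Q$ and successive conditioning give
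$$\langle X_0,\ldots,X_j\rangle=\mathbb E\Big[X_j\cdot\big((P^{n_j}-\Pi)f_{j-1}\cdots f_1(P^{n_1}-\Pi)f_0\big)(x_{-t_j})\Big].$$
By (F2) and the Cauchy-Schwarz inequality, every causal $u\in L^2$ therefore satisfies
$$\|\kappa_{\mathbf n}(U_1,\ldots,U_j;u)\|\le C^jr_0^{t_j}\|u\|_2\prod_v\|U_v\|,$$
with $C$ independent of $j$. On a small complex disc we have $r_0(1+|\alpha|\|\bar A\|)\le(1+r_0)/2$. There the right side of (A.10) converges uniformly and has norm at most $(C|\alpha|)^j\|u\|_2$.

It follows that $\Sigma_Z(\alpha)=\sum_{j\ge1}\mathbb E\mathcal T^jZ$ and $\Sigma_\varepsilon(\alpha)=\sum_{j\ge1}\mathbb E\mathcal T^j\varepsilon$ extend analytically to a neighborhood of $0$ and vanish at $0$.

By Theorem 4.1, $u=Z\Delta+\varepsilon$ is in $L^2$, and $\Delta=\mathcal Gu$. Thus (A.14) holds for every $m$, with $\mu=\mathbb E\Delta$ and $e=0$. Taking expectations and letting $m\to\infty$ gives
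$$\mathbb E\Delta=-(\bar A+\Sigma_Z(\alpha))^{-1}\Sigma_\varepsilon(\alpha)$$
for small $\alpha>0$. The right side is analytic near $0$, and Part 2 identifies its Taylor coefficients. ∎

### A.6 Proof of Theorem 4.3

Theorem 4.2 gives (a)⇒(b), (a)⇒(c), and the "if" statement in Part 2. The definition of the weights gives (c)⇒(d). We prove the converses with a single instance.

#### Step 1: A Triangular Instance

For bounded centered functions $f_1,f_2$ with $|f_2|\le1$, let
$$A(x)=\begin{pmatrix}-1&0\\f_2(x)&-1\end{pmatrix},\qquad b(x)=\begin{pmatrix}f_1(x)\\0\end{pmatrix}.$$
Then $\bar A=-I$ and $\theta^*=0$, and the instance is nonexpansive in the maximum norm. Both coordinates of the stationary solution are bounded by $\sup|f_1|$. A suitable clipping map leaves this solution unchanged, so (b) also implies the bound in (d) for this instance.

The first coordinate is $\alpha\sum_{n\ge1}(1-\alpha)^{n-1}f_1(x_{k-n})$, which has mean zero. Taking expectations in the recursion shows that the second coordinate has mean
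$$F(\alpha)=\alpha\sum_{n\ge1}(1-\alpha)^{n-1}\,\mathbb E[f_1(x_0)f_2(x_n)]. \tag{A.16}$$

With the objects in (F1), put $s=2^{-\ell}\delta1_S$ and $\sigma=\pi(s)>0$. Then $2^{-\ell}P^\ell\ge s\otimes\nu$. Integrating against $\pi$ shows that $\nu$ has a bounded density with respect to $\pi$. Choose $f_1=d\nu/d\pi-1$ and $f_2=s-\sigma$.

Then $\mathbb E[f_1(x_0)f_2(x_n)]=\nu P^ns-\sigma\to0$. Hence $F(\alpha)\to0$ as $\alpha\to0$, and we set $F(0)=0$. With $U(z)=\sum_{n\ge1}z^n\nu P^ns$, we have
$$(1-z)U(z)=z\big(F(1-z)+\sigma\big),\qquad0<z<1. \tag{A.17}$$

#### Step 2: A Renewal Representation

For $|z|<1$, define
$$Q(z)=\sum_{n\ge1}(z/2)^nP^n,\qquad D(z)=Q(z)-z^\ell s\otimes\nu,\qquad w(z)=\frac{2(1-z)}{2-z}.$$
The coefficients of $D$ are nonnegative kernels dominated by those of $Q$. So $Q(z)$ and $D(z)$ have norm less than $1$ on bounded functions, and $H(z)=(I-D(z))^{-1}=\sum_nz^nH_n$ has nonnegative coefficients. Let
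$$\eta(z)=\nu H(z)1=\sum_{n\ge0}\eta_nz^n,\qquad\eta_n\ge0.$$

We have $(I-D)1=w1+z^\ell s$ and $\pi(I-D)=w\pi+\sigma z^\ell\nu$. Therefore
$$1=wH1+z^\ell Hs,\qquad\pi=w\pi H+\sigma z^\ell\nu H.$$
Integrate the first identity against $\nu$, and apply the second to $s$ and to $1$. This gives
$$1-z^\ell\nu Hs=w\eta,\qquad\pi Hs=\sigma\eta,\qquad w\,\pi H1=1-\sigma z^\ell\eta. \tag{A.18}$$

Next, $(I-Q)^{-1}=I+\frac12\sum_{n\ge1}z^nP^n$. The resolvent identity $(I-Q)^{-1}=H+z^\ell Hs\otimes\nu(I-Q)^{-1}$ and (A.18) give $w\eta\,\nu(I-Q)^{-1}=\nu H$. Applying this to $s$, we find
$$\eta(z)\,w(z)\big(1+z^\ell\nu(s)+\tfrac12z^\ell U(z)\big)=1. \tag{A.19}$$
In particular, $\eta$ has no zero in the open unit disc. The resolvent identity now becomes
$$I+\frac12\sum_{n\ge1}z^nP^n=H(z)+\frac{K(z)}{1-z},\qquad K(z)=\frac{z^\ell(2-z)}{2\eta(z)}\,H(z)s\otimes\nu H(z). \tag{A.20}$$

Put $\hat\eta(y)=\eta(1-y)$. By (A.17) and (A.19), $\hat\eta(0)=\sum_n\eta_n=1/\sigma$, and
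$$F=\chi_1/\hat\eta+\chi_2\quad\text{on }[0,1), \tag{A.21}$$
where $\chi_1$ and $\chi_2$ are analytic near $0$ and $\chi_1(0)=1$.

#### Step 3: From Extrapolation to Moments

**Claim.** If $\sum_nn^m\eta_n=\infty$, then $\alpha^{-m}\big|\sum_ih_iF(\rho_i\alpha)\big|\to\infty$ as $\alpha\to0$.

*Proof.* Let $y_0=0$ and $y_i=\rho_i\alpha$, and use square brackets for divided differences. The sum $\sum_ih_iF(y_i)$ is the value at $0$ of the polynomial interpolating $F$ at $y_1,\ldots,y_m$. Since $F(0)=0$, Newton's error formula gives
$$\Big|\sum_ih_iF(y_i)\Big|=\rho_1\cdots\rho_m\,\alpha^m\,\big|F[y_0,\ldots,y_m]\big|.$$

For $p_n(y)=(1-y)^n$, the formula for divided differences of a monomial reads
$$(-1)^jp_n[y_i,\ldots,y_{i+j}]=\sum_{k_0+\cdots+k_j=n-j}\ \prod_{v=0}^j(1-y_{i+v})^{k_v}.$$
The sum has at most $n^j$ terms, each in $[0,1]$. Summing geometric series in $k_1,\ldots,k_j$ also bounds it by $C\alpha^{-j}$. For $i=0$, $j=m$ and $n\ge m$, keep only the terms with $k_1,\ldots,k_m\le\min\{(n-m)/m,1/\alpha\}$. Since $y_0=0$, each of these terms is at least $c$, and the sum is at least $c\min\{n,1/\alpha\}^m$.

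Let $\Omega_j=\sum_n\eta_n\min\{n,1/\alpha\}^j$. We have shown that
$$|\hat\eta[y_i,\ldots,y_{i+j}]|\le C\Omega_j,\qquad|\hat\eta[y_0,\ldots,y_m]|\ge c\Omega_m-C.$$
By hypothesis, $\Omega_m\to\infty$. For $1\le j<m$ and any fixed $n_0$, Hölder's inequality gives
$$\Omega_j\le n_0^j/\sigma+\Big(\sum_{n>n_0}\eta_n\Big)^{1-j/m}\Omega_m^{j/m}.$$
Hence $\Omega_j=o(\Omega_m^{j/m})$.

The Leibniz rule for $\hat\eta\cdot(1/\hat\eta)=1$ states that
$$\hat\eta(y_i)\,(1/\hat\eta)[y_i,\ldots,y_{i+j}]=-\sum_{v=1}^j\hat\eta[y_i,\ldots,y_{i+v}]\,(1/\hat\eta)[y_{i+v},\ldots,y_{i+j}].$$
Here $\hat\eta(y_i)\to1/\sigma$. By induction, these differences of $1/\hat\eta$ are $o(\Omega_m^{j/m})$ for $1\le j<m$. At order $m$, every term except $v=m$ is $o(\Omega_m)$. Applying the Leibniz rule once more, to (A.21), gives
$$F[y_0,\ldots,y_m]=-\sigma^2\hat\eta[y_0,\ldots,y_m]+o(\Omega_m).$$
The absolute value of the right side tends to infinity. ∎

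#### Step 4: From Moments to Mixing

By the Claim, either (b) or (d) implies $\sum_nn^m\eta_n<\infty$. In particular, $\eta$ is Lipschitz on the closed unit disc.

We check that $\eta$ has no zero on the unit circle. We know that $\eta(1)>0$. If $|\omega|=1$ and $\omega\ne1$, then $\nu P^ns\to\sigma$ implies $U(t\omega)=o(1/(1-t))$ as $t\uparrow1$. By (A.19), $|\eta(t\omega)|/(1-t)\to\infty$. For a Lipschitz function, this excludes $\eta(\omega)=0$.

The power series with $\sum_n(1+n)^m|\beta_n|<\infty$, where $\beta_n$ are the coefficients, form a Banach algebra. The weighted Wiener lemma [GRS64] states that an element with no zero in the closed unit disc is invertible in this algebra. Thus $1/\eta$ belongs to it.

For a signed kernel $L$, let $\|L\|_\pi=\int\pi(dx)\,|L|(x,\mathcal X)$. By (A.18), $\|H_is\otimes\nu H_j\|_\pi=\sigma\eta_i\eta_j$. The coefficients $K_n$ of $K$ in (A.20) therefore satisfy $\sum_nn^m\|K_n\|_\pi<\infty$.

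The last identity in (A.18) gives
$$\pi H(z)1=(1-z/2)\sum_{n\ge0}z^n\,\sigma\sum_{j>n-\ell}\eta_j.$$
Hence $\|H_n\|_\pi\le\sigma\sum_{j>n-\ell}\eta_j$.

By (A.20), $\frac12P^n=H_n+\sum_{j\le n}K_j$ for $n\ge1$. Harris ergodicity gives $\|P^n-\Pi\|_\pi\to0$, so $\sum_jK_j=\frac12\Pi$ in this norm. By the Markov property,
$$a(n)\le\tfrac12\|P^n-\Pi\|_\pi\le\sigma\sum_{j>n-\ell}\eta_j+\sum_{j>n}\|K_j\|_\pi. \tag{A.22}$$
Multiplying by $n^{m-1}$ and summing gives $M_m<\infty$. This proves Part 1.

For Part 2, suppose that $F$ is a convergent power series for small $\alpha$. By (A.21), $\eta$ extends analytically across $z=1$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. So $\eta$ has radius greater than $1$.

As above, $\eta$ has no zero in the closed unit disc, so $1/\eta$ also has radius greater than $1$. Both tails in (A.22) then decay exponentially. For some $r_0<1$, the sum $\sum_nr_0^{-n}\|P^n(x,\cdot)-\pi\|_{\rm TV}$ is therefore $\pi$-integrable, and the chain is geometrically ergodic. ∎

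### A.7 Proof of Theorem 4.4

**The chain.** Let $(L_t)_{t\in\mathbb Z}$ be i.i.d. copies of $L$, where
$$\mathbb P(L=2^j)=2^{-j-1}\big(a_*(2^j)-a_*(2^{j+1})\big),\qquad j\ge0,$$
and $L=0$ otherwise. Then $\mathbb EL\le1/2$. Let $d_n=\mathbb E(L-n)_+=\sum_{j\ge n}\mathbb P(L>j)$. Telescoping over $2^j\ge2n$ and over $2^j>n$, respectively, gives
$$a_*(4n)/4\le d_n\le a_*(n)/2.$$

The process $x_k=\max_{t\le k}\big(L_t-(k-t)\big)$ is a stationary Markov chain on the nonnegative integers, with $x_{k+1}=\max\{x_k-1,L_{k+1}\}$. The event $\{x_0>n\}$ has probability at most $d_n$. Outside it, $(x_k)_{k\ge n}$ agrees with a function of $(L_t)_{t\ge1}$, which is independent of $(x_k)_{k\le0}$. Hence $a(n)\le2d_n\le a_*(n)$.

**Part 1.** We have $p_0:=\mathbb P(x_0=0)=\prod_{j\ge0}\mathbb P(L\le j)\ge1/2$. Use the triangular instance with $f_1=f_2=1\{x=0\}-p_0$. Its covariances are
$$\mathbb E[f_1(x_0)f_2(x_n)]=p_0^2\Big(\prod_{j\ge n}\mathbb P(L\le j)^{-1}-1\Big)\ge p_0^2d_n\ge\frac{a_*(4n)}{16}.$$

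The order-$m$ expansion of (A.16) is obtained by expanding each $(1-\alpha)^{n-1}$ to degree $m-1$. The remainder of this expansion is zero for $n\le m$. For $n>m$, it equals
$$(-1)^m\,m\binom{n-1}m\int_0^\alpha(\alpha-t)^{m-1}(1-t)^{n-1-m}\,dt.$$
All these remainders have the same sign. Restricting the integral to $t\le\frac12\min\{\alpha,1/n\}$ shows that each has absolute value at least $c(\alpha n)^{m-1}\min\{1,\alpha n\}$. The remainder of the bias thus has norm at least
$$c\,\alpha^m\sum_{n>m}n^{m-1}\min\{1,\alpha n\}\,a_*(4n).$$
Up to a constant, the $n$-th term dominates the terms of $R_m^*$ with indices $4n,\ldots,4n+3$. The finitely many other terms of $R_m^*$ are $O(\alpha^{m+1})$, and are dominated by the term $n=m+1$.

**Part 2.** Take $a_*(n)=e^{-\sqrt n}$, $A(x)=\frac14-1\{x=0\}$ and $b=1$. Then $\bar A\le-\frac14$, and $\theta_\infty^{(\alpha)}=\alpha\sum_n\Phi_n$ has positive terms.

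On $\{L_{-n}=n\}$, the states $x_{-n},\ldots,x_{-1}$ are all nonzero, so $\theta_\infty^{(\alpha)}\ge\alpha(1+\alpha/4)^n$. For $n=2^j$, this event has probability at least $ce^{-\sqrt n}/n$. Letting $j\to\infty$ shows that every positive moment is infinite. ∎

### A.8 Proof of Corollary 4.5

By Theorem 4.2 and the definition of the weights, it suffices to prove
$$\mathbb E\|\bar\theta_k^{(\alpha)}-\mathbb Eg(\theta_\infty^{(\alpha)})\|^2\le C(k^{-1}+e^{-c\alpha k}). \tag{A.23}$$

Fix a small constant $\delta\in(0,1/2)$, and put $q_t=\mathbb P(N\ge\delta t)$. Since $\mathbb EN<\infty$, we have $\sum_tq_t<\infty$ and $q_t\le C/t$. For $0\le l\le t/2$, (5.1) and (A.4) show that
$$\|\Phi_{l,t}\|\max\{1,\|\Delta_l\|\}\le Ce^{-c\alpha t} \tag{A.24}$$
on the event $\{N_t<\delta t,\ N_l<\delta t\}$. Its complement has probability at most $2q_t$.

Taking $l=0$ gives $\mathbb E\|g(\theta_t)-g(\theta_t^\circ)\|^2\le C(e^{-c\alpha t}+1/t)$. We may therefore replace $\theta_t$ by $\theta_t^\circ$ in (A.23).

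Let $\xi_t=\tilde g(\Delta_t)$, so that $\|\xi_t\|\le C\min\{1,\|\Delta_t\|\}$. For $t\ge2$ and $l=\lfloor t/2\rfloor$, put $\xi_t'=\tilde g(\Delta_t-\Phi_{l,t}\Delta_l)$. This variable depends only on $x_l,\ldots,x_{t-1}$, so $\|\operatorname{Cov}(\xi_0,\xi_t')\|\le Ca(l)$.

On the event in (A.24), $\|\xi_t-\xi_t'\|\le Ce^{-c\alpha t}\min\{1,\|\Delta_l\|\}$. The Cauchy-Schwarz inequality and Part 2 of Theorem 4.1 give
$$\|\operatorname{Cov}(\xi_0,\xi_t)\|\le C\big(a(\lfloor t/2\rfloor)+\alpha e^{-c\alpha t}+q_t\big).$$
The sum of the right side over $t$ is bounded uniformly in $\alpha$. The average of $k$ consecutive terms $\xi_t$ therefore has variance at most $C/k$, which proves (A.23). ∎
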